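# The Cost of Not Knowing the Informative Sources in Privacy-Preserving Transfer Learning for Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, He, Chang and Ma (2025) cluster a target network with the help of $L$ source networks released through randomized response. Their error bound depends only on the unknown informative sources, and they expect the optimal misclassification rate to be exponential. We determine how far such an oracle property can be pushed, for two communities on $n$ nodes and a constant fraction of informative sources. Let $\lambda=O(1)$ be the signal-to-noise ratio of one privatized source, and put $\Lambda=L\lambda$ and $\Gamma=\Lambda(1+n\lambda)$. An oracle that knows the informative sources attains the rate $e^{-\Theta(\Lambda)}$. We prove that if at most half of the sources are informative, every estimator has rate $\Omega(1/(1+\Gamma))$, even when these sources have exactly the target's communities. A list-decoding estimator matches our lower bounds up to a logarithm. When the informative sources have enough label noise, we obtain the exact order $\log\Gamma/\Gamma$. Finally, under the $k$-partite planted clique conjecture, we give an example in which the best polynomial-time rate is $\Lambda^{-1/2+o(1)}$ while the minimax rate is $\Lambda^{-1+o(1)}$.

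## 1 Introduction

Networks on a common set of nodes are often held by different institutions, which perturb the edges before sharing them. An analyst who wants the communities of one *target network* can borrow strength from the other *source networks*. Only some of the sources resemble the target, and the analyst does not know which.

Guo et al. (2025) formulate this problem for stochastic block models (SBMs) under randomized response (RR). Their method, TransNet, has an *error-bound-oracle property*: its error bound is the one obtained from the informative sources alone. When these sources share the target's communities, the bound on the misclassification rate is of order $\Lambda^{-1}\log n$, where $\Lambda$ is the pooled signal-to-noise ratio (SNR).

Two improvements suggest themselves. Guo et al. expect the optimal rate to be exponential, as it is for a single network. Also, their Assumption 3 requires every network to have SNR bounded away from zero. RR reduces the SNR of a network with average degree $d$ to order $d^2\epsilon^2/n$, so this assumption excludes all degrees $d\ll\sqrt n/\epsilon$. We ask whether the oracle property survives these improvements. Our contributions are as follows.

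- First, we show that the exponential oracle rate is unattainable in general. If at most half of the sources are informative, the risk has a polynomial floor, governed by the effective SNR $\Gamma=\Lambda(1+n\lambda)$. For exact copies with a common connectivity matrix, one half is the precise threshold.

- Second, we match this floor. Whatever the non-informative sources are, the target's communities are close to a large-margin halfspace for a kernel that can be estimated from the sources. This leaves a short list of candidates, and even a very weak target can choose among them.

- Third, we show that not knowing the informative sources also has a computational cost. We give a spectral method and a planted clique reduction whose rates match in a range of parameters.

In the example of Section 5, half of the sources have exactly the target's communities, and the three rates are all different.

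| Estimator | Best misclassification rate |
|---|---|
| Knows the informative sources | $e^{-\Theta(\Lambda)}$ |
| Does not know them | $\Lambda^{-1+o(1)}$ |
| Does not know them, polynomial time (conditional) | $\Lambda^{-1/2+o(1)}$ |

### 1.1 Related work

Exponential minimax rates are due to Zhang and Zhou (2016) for one SBM, and to Chen, Liu and Ma (2022) for multiple layers with randomly flipped labels. Our informative sources follow the latter model. Gong, Huang and Li (2026) find weak recovery thresholds for layers with correlated labels. These models have no layers with arbitrary communities. Liu and Moitra (2022) obtain robust exponential rates when nodes of a single network are corrupted. Lei, Zhang and Zhu (2023) find a computational gap for layers with common communities and unknown signs of assortativity. All our layers are assortative.

Limits on adaptation to unknown sources are known for classification (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026) and for parametric estimation (Chakraborty and Maity, 2026). The last paper also splits the sources into two clusters, and our simple bound $1/(1+n\lambda_0)$ below is of this familiar type. Chakraborty and Nandy (2026) study thresholds for consistent transfer in high-dimensional clustering. To our knowledge, the polynomial floor in $\Gamma$, its attainability and the accompanying computational gap are new.

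We borrow several ideas. Choosing from a list with a little trusted data is the semi-verified approach of Charikar, Steinhardt and Valiant (2017). Our bound on the list size uses the perceptron argument of Novikoff (1962). The two terms of $\Gamma$ combine as in the contextual SBM of Deshpande et al. (2018). Our reduction uses Gaussianization (Ma and Wu, 2015) and the Bernoulli rotations of Brennan and Bresler (2020).

### 1.2 Organization

Section 2 gives the model and the oracle rate. Sections 3, 4 and 5 present the lower bounds, the algorithm and the computational lower bound. Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the entrywise product, $\mathbf 1_T$ for the indicator vector of $T$, and $d_H$ for Hamming distance. We set $\operatorname{sign}(0)=1$. The misclassification rate is
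$$\operatorname{err}(\hat x,x)=n^{-1}\min\{d_H(\hat x,x),\,d_H(-\hat x,x)\}.$$
Let $\psi(u)=\log(e+u)/(1+u)$, a decreasing function. Positive constants $c,C$ may change from line to line and depend only on the constants $\alpha,b,\mu,\kappa$ below. Throughout, $n$ is sufficiently large.

### 2.2 Data generating process and debiasing

**Network model.** Network $l\in\{0,\dots,L\}$ has labels $x_l\in\{\pm1\}^n$ and a contrast $b_l\in[0,1]$. Network $0$ is the target. Given the labels, all edges are independent. A source contains the edge $ij$ with probability $\rho(1+b_lx_{li}x_{lj})$. For the target, $\rho$ is replaced by $\rho_0$. The densities $\rho,\rho_0\in(0,1/2]$ are known.

**Perturbation.** Each edge indicator of a source is kept with probability $e^\epsilon/(1+e^\epsilon)$ and flipped otherwise. The target uses the budget $\epsilon_0$. Put $\nu=\tanh(\epsilon/2)$ and $\theta=\rho\nu$, and define $\nu_0,\theta_0$ likewise. A released source bit has mean $r+\theta b_lx_{li}x_{lj}$, where
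$$r=\rho\nu+(1-\nu)/2\in[(1+e^\epsilon)^{-1},\,1/2].$$
The relevant SNRs are
$$\lambda=n\theta^2,\qquad \lambda_0=n\theta_0^2,\qquad \Lambda=L\lambda,\qquad \Gamma=\Lambda(1+n\lambda).$$

**Debiasing.** Replace each released bit $\tilde A$ by a random sign with conditional mean $\tilde A-r$. This gives symmetric matrices $Y_l$ with zero diagonal. Given the labels, their entries above the diagonal are independent signs with
$$\mathbb E Y_{l,ij}=\theta b_lx_{li}x_{lj}\quad(l\ge1),\qquad \mathbb E Y_{0,ij}=\theta_0b_0x_{0i}x_{0j}.\tag{1}$$

Conversely, take a sign $Y$ from (1) with $\theta/r$ in place of $\theta$, and output a bit with conditional mean $r(1+Y)$. This bit has the law of the released bit. Our lower bounds are unaffected by bounded factors in $\theta$ and $\theta_0$, so **all proofs are carried out in model (1)**.

### 2.3 Informative networks and the oracle rate

Fix $\alpha,b\in(0,1]$, $\mu\in[0,1/2)$ and $\kappa\ge1$, and put $\omega=1-2\mu$.

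**Definition 1 (Informative networks).** The class $\mathcal F$ consists of the following models. The labels $x_0$ are arbitrary and $b_0\ge b$. There is an unknown set $S$ of $m$ *informative* sources. For $l\in S$ we have $b_l\ge b$, and $x_l$ is obtained from $x_0$ by flipping each label independently with some probability $\mu_l\le\mu$. For $l\notin S$, the pair $(x_l,b_l)$ is fixed but arbitrary. The minimax risk is
$$\mathcal R=\inf_{\hat x}\sup_{\mathcal F}\mathbb E\operatorname{err}(\hat x,x_0).$$

**Assumption 1 (Orders of the parameters).** We have $m\ge\alpha L$, $L\le n^\kappa$, and $\epsilon,\epsilon_0,\lambda,\lambda_0\in(0,\kappa]$.

Assumption 1 is in force throughout. It puts no lower bound on the SNR of any network.

**Proposition 1 (Oracle rate).** Let $R$ be a set of sources with $b\omega^2|R\cap S|-|R\setminus S|\ge c_0L$ for a constant $c_0>0$. Any maximizer $\hat x$ of $\sum_{l\in R}x^\top Y_lx$ over $\{\pm1\}^n$ satisfies $\mathbb E\operatorname{err}(\hat x,x_0)\le Ce^{-c\Lambda}$, where $c$ also depends on $c_0$.

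An oracle can take $R=S$. If $b=1$, $\mu=0$ and $\alpha>1/2$, one can take all the sources, and no oracle is needed.

## 3 Lower bounds

**Theorem 1.**

(a) $\mathcal R\ge ce^{-C\Lambda}$, even if $S$ is revealed.

(b) If $m\le L/2$, then
$$\mathcal R\ge c\Big(\frac1{1+\Gamma}+\frac1{1+n\lambda_0}\Big).$$

(c) If $m/L\le\mu/(1-\mu)$ and $\Gamma\le\kappa n$, then $\mathcal R\ge c\,\psi(\Gamma)$.

**Remark 1.** Every network in the constructions has contrast one, and (b) uses informative sources with $x_l=x_0$. So for $b=1$ and $\mu=0$, the rate is exponential for every fixed informative fraction above one half, and polynomial at or below one half. Multiplying all label vectors entrywise by a fixed balanced sign vector gives equivalent instances in which both target communities have size of order $n$.

**Remark 2.** In the main construction for (b), the sources agree except on a set $T$ of $k$ nodes, where half of them have labels $v$ and half have labels $-v$. The target could easily choose between $v$ and $-v$, but the sources do not reveal this pair. The edges inside $T$ have pooled SNR $\Lambda k/n$. The edges leaving $T$ form a two-component mixture with SNR $L\lambda^2k$. The sum is $k\Gamma/n$, and $v$ stays hidden while it is small. Part (c) gains a logarithm by hiding $T$ itself.

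## 4 Algorithm

For a group $G$ of sources and a pilot vector $z\in\{\pm1\}^n$, define
$$\hat\Sigma_\circ(G)=\frac1{|G|\theta}\sum_{l\in G}Y_l,\qquad 
\hat\Sigma_z(G)=\frac1{|G|}\sum_{l\in G}u_lu_l^\top-\frac{(n-2)I+zz^\top}{n\lambda},\qquad u_l=\frac{Y_lz}{n\theta}.$$
Each estimates a kernel of the form
$$\Sigma=\frac1{|G|}\sum_{l\in G}\beta_l^2x_lx_l^\top,\tag{2}$$
with $\beta_l=\sqrt{b_l}$ for $\hat\Sigma_\circ$ and $\beta_l=b_l\langle x_l,z\rangle/n$ for $\hat\Sigma_z$. Their accuracies are governed by $\Lambda$ and $n\lambda\Lambda$, the two terms of $\Gamma$. The kernel $\Sigma$ is the Gram matrix of the vectors $\phi_i=|G|^{-1/2}(\beta_lx_{li})_{l\in G}$, which have norm at most one. Set
$$\beta=b\omega/4,\qquad a_0=\beta\sqrt\alpha/2,\qquad \gamma=a_0\omega/4,\qquad J=\lfloor4/\gamma^2\rfloor.$$

**Proposition 2 (Margin).** Let $S'=S\cap G$ and $\bar x=|S'|^{-1}\sum_{l\in S'}x_l$. Suppose $|S'|\ge\alpha|G|/4$ and $|\beta_l|\ge\beta$ for all $l\in S'$. Then some $g$ with $\|g\|\le1$ satisfies $\langle g,\phi_i\rangle=a_0\bar x_i$ for all $i$. In particular, $\Sigma\succeq a_0^2\bar x\bar x^\top$.

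Thus the vote of the informative sources is a linear function of the features $\phi_i$, whatever the other sources are. We use this in two ways. Let $M$ be a symmetric matrix.

- **A list.** Let $\Delta_k=\{p\in[0,1/k]^n:\sum_ip_i=1\}$ and
$$\mathcal C_k(M)=\{x\in\{\pm1\}^n:(p\odot x)^\top M(p\odot x)\ge\gamma^2/2\text{ for all }p\in\Delta_k\}.$$
Let $\mathcal L_k(M)$ be a maximal subset of $\mathcal C_k(M)$ with pairwise Hamming distances above $4k$. Replace it by $\emptyset$ if it has more than $(J+1)(2n/k)^J$ elements.

- **A subspace.** Let $\mathcal V_\eta(M)$ be the span of the eigenvectors of $M$ with eigenvalues above $3\eta n$. Replace it by $\{0\}$ if its dimension exceeds $1/\eta$.

**Algorithm 1.** The input is $Y_0,\dots,Y_L$ and a tuning parameter $k$ or $\eta$. Below, $\eta_1$ is a small constant. If a step is undefined, output $\mathbf 1$.

1. **Kernel estimation.** Assign each source to $G_1$ or $G_2$ by a fair coin. If $n\lambda\le1$, set $\mathcal K=\{\hat\Sigma_\circ(G_2)\}$. Otherwise, take a $1/4$-net of bounded size of the unit sphere of $\mathcal V_{\eta_1}(\hat\Sigma_\circ(G_1))$. Let $\mathcal Z$ be the set of sign vectors of its points, and set $\mathcal K=\{\hat\Sigma_z(G_2):z\in\mathcal Z\}$.
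2. **Reduction.** In the *list version*, form $\mathcal L=\bigcup_{M\in\mathcal K}\mathcal L_k(M)$. In the *spectral version*, let $\Pi$ be the orthogonal projection onto $\sum_{M\in\mathcal K}\mathcal V_\eta(M)$.
3. **Clustering.** In the list version, output a maximizer of $x^\top Y_0x$ over $\mathcal L$. In the spectral version, output the signs of a leading eigenvector of $\Pi Y_0\Pi$.

**Theorem 2.** With $k$ chosen as in the proof, the list version satisfies
$$\sup_{\mathcal F}\mathbb E\operatorname{err}(\hat x,x_0)\le C\big\{e^{-c\Lambda}+\psi(\Gamma)+\psi(n\lambda_0)\big\}.$$

**Remark 3.** For $m\le L/2$, this matches Theorem 1 up to the logarithms in $\psi$ and the constant in the exponent. If $m/L\le\mu/(1-\mu)$, $2\le\Gamma\le n\lambda_0$ and $\Lambda\ge C\log\Gamma$, then
$$\mathcal R\asymp\frac{\log\Gamma}{\Gamma}.$$
Under the same condition on $m/L$, reaching a small error $\delta\ge C\psi(n\lambda_0)$ takes
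$$L\asymp\frac{\log(1/\delta)}{\lambda}\Big(1+\frac1{\delta(1+n\lambda)}\Big)$$
sources. The first factor is the oracle's requirement. So adaptation is free exactly when $\delta n\lambda\gtrsim1$, that is, when a single source can notice a change in $\delta n$ specified labels.

The list version takes exponential time. The spectral version takes polynomial time.

**Theorem 3.** With $\eta$ chosen as in the proof, the spectral version satisfies
$$\sup_{\mathcal F}\mathbb E\operatorname{err}(\hat x,x_0)\le C\big\{\Lambda^{-1}+\Gamma^{-1/2}+(n\lambda_0)^{-1/2}\big\}.$$

**Remark 4.** If $L\le n$, then $\Gamma\ge\Lambda^2$. If also $n\lambda_0\ge\Lambda^2$, the bound is $C/\Lambda$. This is the oracle bound of Guo et al. without its logarithm, and it holds even when the SNR of every network tends to zero. Unlike TransNet, the algorithm uses the privatized networks themselves and not only their leading eigenvectors.

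## 5 Computational lower bound

Partition $N$ vertices into known blocks of sizes $M_1,\dots,M_K$. The *partite planted clique* problem is to distinguish $G(N,1/2)$ from the same graph with a clique planted on one uniformly chosen vertex of each block.

**Assumption 2 (Partite planted clique).** If $\sum_j1/M_j\le N^{-u}$ for a constant $u>0$, no randomized polynomial-time test has both error probabilities tending to zero.

For equal blocks, this follows from the $k$-partite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). For blocks of two sizes it is an additional hypothesis, which is not on their list. As is customary, algorithms may use real arithmetic and Gaussian samples, and parameter sequences are efficiently computable.

**Theorem 4.** Let $m\le L/2$, $b\le1/9$, $\lambda_0\lesssim\sqrt{\Lambda/n}$, and $n^a\lesssim\Lambda\lesssim n^{1-a}$ for a constant $a>0$. Suppose that either

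(a) $L\gtrsim n^2\Lambda$ and Assumption 2 holds for equal blocks, or

(b) $L/(n\Lambda^2)\to\infty$ and Assumption 2 holds for blocks of two sizes.

Then for every constant $\zeta>0$, no randomized polynomial-time estimator has worst-case risk at most $n^{-\zeta}\Lambda^{-1/2}$ over $\mathcal F$ for all large $n$. This holds even for $\mu=0$.

**Remark 5.** Here $n\lambda\to0$, so $\Gamma\sim\Lambda$. If also $n\lambda_0\ge\Lambda$, Proposition 1 and Theorems 1–4 give the table in the introduction.

**Remark 6.** Under the hypothesis in (b), the restriction $L\le n$ in Remark 4 has the optimal exponent. For $L=\lceil n^{1+u}\rceil$, take $\lambda_0=n^{-1/2}$ and $\Lambda=n^a$ with $0<a<\min\{u/2,1/4\}$. The oracle bound $\Lambda^{-1}\log n$ of Guo et al. is then attainable by Theorem 2, but not in polynomial time.

## 6 Conclusion

With weak privatized sources and no informative majority, the oracle property cannot be extended to exponential rates. Its polynomial form remains statistically attainable when the target is not too weak, but can be computationally hard.

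Some gaps remain. A logarithm separates our bounds for exact copies and for the target term. The computational lower bound is conditional, and covers only weak targets, unequal contrasts and $L\gg n\Lambda^2$. We have not treated more than two communities or a vanishing informative fraction.

## Supplementary Materials

Section A proves the propositions and technical lemmas. Section B proves the theorems. Section C states the standard facts (C1)–(C6) used in the proofs.

### A Proofs of propositions and technical lemmas

#### Proof of Proposition 1

Let $D$ be a set of $d$ nodes, with $1\le d\le n/2$. The vector obtained by flipping $x_0$ on $D$ can be a maximizer only if
$$W_D=\sum_{l\in R}\ \sum_{i\in D,\,j\notin D}Y_{l,ij}x_{0i}x_{0j}\le0.$$
We have $\mathbb EW_D\ge c_0\theta Ld(n-d)$. Given the labels, $W_D$ is sub-Gaussian about its conditional mean with variance proxy $Ld(n-d)$. One source label changes this mean by at most $2\theta(n-d)$ for a node in $D$, and by at most $2\theta d$ otherwise. By (C1), the conditional mean has variance proxy $\lambda Ld(n-d)$. Hence $\mathbb P(W_D\le0)\le e^{-c\Lambda d}$.

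Put $d_0=2en\,e^{-c\Lambda}$. A union bound over $D$ gives
$$n\,\mathbb E\operatorname{err}\le d_0+\sum_{d>d_0}d\Big(\frac{d_0}{2d}\Big)^d\le d_0+d_0\sum_{d\ge1}2^{-d}=2d_0.\qquad\blacksquare$$

#### Proof of Proposition 2

Take $g_l=a_0\sqrt{|G|}/(|S'|\beta_l)$ for $l\in S'$ and $g_l=0$ otherwise. Then $\langle g,\phi_i\rangle=a_0\bar x_i$ and $\|g\|^2\le a_0^2|G|/(|S'|\beta^2)\le1$. Finally,
$$v^\top\Sigma v=\Big\|\sum_iv_i\phi_i\Big\|^2\ge\Big\langle g,\sum_iv_i\phi_i\Big\rangle^2=a_0^2\langle v,\bar x\rangle^2.\qquad\blacksquare$$

The first lemma bounds the information in one source when the first-order signal cancels.

**Lemma 1.** Let $|T|=k$, $v\in\{\pm1\}^T$ and $w\in[0,1]$. Let $s$ be a centered random variable with $|w+sv_i|\le1$ for all $i\in T$. Consider two laws $P,Q$ of one source with contrast one.

- Under $P$, given $s$, the labels on $T$ are independent with means $w+sv_i$.
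- Under $Q$, the labels on $T$ are independent with mean $w$.

The labels outside $T$ are independent of $s$ and of the labels on $T$, and have the same law under $P$ and $Q$. Then
$$L\cdot\mathrm{KL}(P\|Q)\le Ck^2\Gamma/n.$$

*Proof.* Revealing the labels outside $T$ can only increase the divergence, so we condition on them. The edges within $T^c$ then contribute nothing.

For $i\in T$, let $f_\pm$ be the law of the row $(Y_{ij})_{j\notin T}$ when node $i$ has label $\pm1$. Put
$$q=\tfrac{1+w}2f_++\tfrac{1-w}2f_-,\qquad f=\tfrac12(f_+-f_-).$$
Under $Q$ the $k$ rows are independent with law $q$. Under $P$, given $s$, they are independent with laws $q+sv_if$. The $\chi^2$ divergence between signs of means $\pm\theta$ is $4\theta^2/(1-\theta^2)$. Since $q\ge f_+/2$,
$$\chi:=\sum\frac{f^2}{q}\le\frac12\chi^2(f_-\|f_+)\le\frac12\Big\{\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^n-1\Big\}\le C\lambda.$$
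Let $s'$ be an independent copy of $s$. Then $ss'$ is centered and $|ss'|\le4$. By $\mathrm{KL}\le\log(1+\chi^2)$ and (C1), the rows contribute at most
$$\log\mathbb E(1+ss'\chi)^k\le\log\mathbb Ee^{k\chi ss'}\le8(k\chi)^2\le Ck^2\lambda^2.$$

Given the rows, the block inside $T$ is, under either law, a mixture of product laws with means $\pm\theta$. By joint convexity, it contributes at most $Ck^2\theta^2$. The chain rule and the identity $L(\lambda^2+\theta^2)=\Gamma/n$ finish the proof. $\blacksquare$

For the upper bounds, let $V_k=\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/k\}$ and $\|M\|_{(k)}=\max_{v,v'\in V_k}|v^\top Mv'|$.

**Lemma 2.** Fix the labels, the pilot $z$, and a group $G$ with $|G|\ge L/4$. Let $(\hat\Sigma,\Gamma')$ be either $(\hat\Sigma_\circ(G),\Lambda)$ or $(\hat\Sigma_z(G),n\lambda\Lambda)$, and let $\Sigma$ be the corresponding kernel (2).

(i) For each $t>0$ there is $C_t$ with the following property. If $C_t\le k\le n$ and $\min\{\Lambda,\Gamma'k/n\}\ge C_t\log(2en/k)$, then $\|\hat\Sigma-\Sigma\|_{(k)}\le t$ with probability at least $1-k/n$.

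(ii) If $\eta\ge C(\Gamma'^{-1/2}+\Lambda^{-1}+n^{-1})$, then with probability at least $1-Ce^{-n}$,
$$\tfrac12\Sigma-\eta nI\preceq\hat\Sigma\preceq2\Sigma+\eta nI.\tag{3}$$

*Proof.* We first bound the bias. The matrix $\Sigma-\mathbb E\hat\Sigma_\circ$ is a multiple of $I$ with coefficient in $[0,1]$. For the second estimator, direct calculation gives
$$\bar u_l:=\mathbb Eu_l=\beta_lx_l-\frac{b_lz}{n},\qquad \|\bar u_l\|_\infty\le1,\qquad \operatorname{Cov}(u_l)=(1-\theta^2b_l^2)\frac{(n-2)I+zz^\top}{n\lambda}.$$
So both $\mathbb E\hat\Sigma_z$ and $|G|^{-1}\sum_l\bar u_l\bar u_l^\top$ differ from $\Sigma$ by at most $3/n$ in each entry. For either estimator, the bias is therefore at most $3/k$ in $\|\cdot\|_{(k)}$ and at most $3$ in spectral norm.

By (C1), $v^\top(Y_l-\mathbb EY_l)v'$ has variance proxy $2\|v\|^2\|v'\|^2$. With $\xi_l=u_l-\bar u_l$, it follows that $\langle v,\xi_l\rangle$ has variance proxy $2\|v\|^2/\lambda$.

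(i) The maximum defining $\|\cdot\|_{(k)}$ is attained at extreme points of $V_k$. These have $k$ nonzero entries, each $\pm1/k$, and there are at most $(2en/k)^k$ of them. For any two of them,
$$\mathbb P\big(|v^\top(\hat\Sigma-\mathbb E\hat\Sigma)v'|>t/2\big)\le6\exp\big(-c_tk\min\{\Lambda,\Gamma'k/n\}\big).$$
For $\hat\Sigma_\circ$, this holds because the variance proxy is $C/(k^2L\theta^2)$. For $\hat\Sigma_z$, expand $\langle v,u_l\rangle\langle v',u_l\rangle$. Since $|\langle v,\bar u_l\rangle|$ and $|\langle v',\bar u_l\rangle|$ are at most one, the two terms linear in $\xi_l$ give the exponent $c_tLk\lambda$. By (C2), the quadratic term gives the exponent $c_tL\min\{k\lambda,k^2\lambda^2\}$. A union bound over the pairs proves (i).

(ii) The net argument in (C2) gives $\|\hat\Sigma_\circ-\mathbb E\hat\Sigma_\circ\|\le Cn/\sqrt\Lambda$ with the stated probability, which suffices for $\hat\Sigma_\circ$.

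For $\hat\Sigma_z$, let $\bar U$ and $\Xi$ have columns $\bar u_l$ and $\xi_l$. Let $P$ project onto the row space of $\bar U$, which has dimension at most $n$. By (C2), with the stated probability,
$$\frac{\|\Xi\Xi^\top-\mathbb E\Xi\Xi^\top\|}{|G|}\le\frac C\lambda\Big(\sqrt{\frac nL}+\frac nL\Big)=Cn(\Gamma'^{-1/2}+\Lambda^{-1}),\qquad\|P\Xi^\top\|^2\le\frac{Cn}\lambda.$$
For a unit vector $v$, the cross term then satisfies
$$\frac{2|v^\top\bar U\Xi^\top v|}{|G|}\le\frac{\|\bar U^\top v\|^2}{2|G|}+\frac{2\|P\Xi^\top v\|^2}{|G|}\le\frac12v^\top\Sigma v+\frac32+\frac{Cn}\Lambda.$$
Hence $|v^\top(\hat\Sigma_z-\Sigma)v|\le\frac12v^\top\Sigma v+\eta n$, which gives (3). $\blacksquare$

**Lemma 3.** Suppose the hypotheses of Proposition 2 and (3) hold. Then
$$\operatorname{dist}\big(x_0,\mathcal V_\eta(\hat\Sigma)\big)^2\le C\big(\eta n+\|\bar x-\mathbb E\bar x\|^2\big),$$
where $\mathbb E\bar x$ is the mean over the label flips.

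*Proof.* Let $\mathcal V$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalues above $3\eta n$. By (3), unit vectors $v\in\mathcal V$ satisfy $v^\top\Sigma v>\eta n$. Since $\operatorname{tr}\Sigma\le n$, we get $\dim\mathcal V\le1/\eta$, so $\mathcal V=\mathcal V_\eta(\hat\Sigma)$.

Now let $v$ be the component of $\bar x$ orthogonal to $\mathcal V$. Proposition 2 and (3) give
$$a_0^2\|v\|^4\le v^\top\Sigma v\le8\eta n\|v\|^2.$$
Finally, $\mathbb E\bar x=\omega'x_0$ for some $\omega'\ge\omega$, and the triangle inequality gives the claim. $\blacksquare$

**Lemma 4.** Suppose the hypotheses of Proposition 2 hold and $\|\hat\Sigma-\Sigma\|_{(k)}\le\gamma^2/4$. Suppose also that at most $\gamma k/2$ nodes have $x_{0i}\bar x_i<\omega/2$. Then $\mathcal L_k(\hat\Sigma)$ contains a vector within Hamming distance $4k$ of $x_0$.

*Proof.* **The truth is a candidate.** All but $\gamma k/2$ nodes have $x_{0i}\langle g,\phi_i\rangle\ge2\gamma$. Hence, for $p\in\Delta_k$,
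$$\Big\|\sum_ip_ix_{0i}\phi_i\Big\|\ge\sum_ip_ix_{0i}\langle g,\phi_i\rangle\ge2\gamma(1-\gamma/2)-\gamma/2\ge\gamma.$$
Since $p\odot x_0\in V_k$, we get $x_0\in\mathcal C_k(\hat\Sigma)$. A maximal separated subset therefore has a point within $4k$ of $x_0$. It remains to show that this subset is not discarded.

**Every candidate has a margin.** Fix $x\in\mathcal C_k(\hat\Sigma)$. Every point of the compact convex set $\{\sum_ip_ix_i\phi_i:p\in\Delta_k\}$ has norm at least $\gamma/2$. Let $w$ be the unit vector in the direction of its point of least norm. Then $\sum_ip_ix_i\langle w,\phi_i\rangle\ge\gamma/2$ for all $p\in\Delta_k$. Taking $p$ uniform on $k$ nodes shows that
$$B=\{i:x_i\langle w,\phi_i\rangle<\gamma/2\}$$
has fewer than $k$ elements.

**One random vector approximates every candidate.** Draw independent uniform nodes $i_1,\dots,i_J$ and signs $\sigma_1,\dots,\sigma_J$. For $0\le j\le J$, put
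$$w_j=\sum_{h\le j}\sigma_h\phi_{i_h},\qquad y^{(j)}_i=\operatorname{sign}\langle w_j,\phi_i\rangle.$$
Call step $j$ a *correction* if $i_j\notin B$, $y^{(j-1)}_{i_j}\ne x_{i_j}$ and $\sigma_j=x_{i_j}$. If the first $j$ steps are corrections, then $\langle w,w_j\rangle\ge j\gamma/2$ and $\|w_j\|^2\le j$. So no sequence of $J+1$ corrections exists.

As long as $d_H(y^{(j-1)},x)>2k$, a correction is available, and the next step makes one with probability at least $k/(2n)$. Thus, with probability at least $(k/2n)^J$, some $y^{(j)}$ is within $2k$ of $x$.

Choose $j$ uniformly from $\{0,\dots,J\}$. The law of $y^{(j)}$ does not depend on $x$. It gives mass at least $(k/2n)^J/(J+1)$ to the ball of radius $2k$ around every candidate. For candidates more than $4k$ apart these balls are disjoint, which gives the required bound on the size. $\blacksquare$

**Lemma 5.** Let $\eta_1$ be a small enough constant, and let $\Lambda$ exceed a large enough constant. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C(e^{-cL}+e^{-cn})$ on which $|G_2|\ge L/4$, $|S\cap G_2|\ge\alpha L/4$, and the kernel of some $\hat\Sigma\in\mathcal K$ satisfies the hypotheses of Proposition 2 with $\Gamma'\ge\Gamma/2$. The event and the choice of this member are determined by the split, the source labels and the edges of $G_1$.

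*Proof.* Note that $L\ge\Lambda/\kappa$ is large. With probability $1-Ce^{-cL}$, both groups have at least $L/4$ sources and at least $\alpha L/4$ informative sources. If $n\lambda\le1$, this is enough, since $\sqrt b\ge\beta$ and $\Lambda\ge\Gamma/2$.

Let $n\lambda>1$, so that $n\lambda\Lambda\ge\Gamma/2$. For $G_1$, the quantity $\|\bar x-\mathbb E\bar x\|^2$ is a sum of $n$ independent terms in $[0,4]$, each with mean at most $4/(\alpha L)$. It is therefore at most $\eta_1n$ with probability $1-e^{-cn}$. By Lemmas 2(ii) and 3, with probability $1-Ce^{-cn}$, the vector $x_0$ is within $\sqrt n/8$ of $\mathcal V_{\eta_1}(\hat\Sigma_\circ(G_1))$.

Some net point is then within $1/2$ of $x_0/\sqrt n$. Its sign vector $z$ has at most $n/4$ errors, so $\langle z,x_0\rangle\ge n/2$. Given the split, the flips in $G_2$ are independent of $z$. Thus $\langle x_l,z\rangle\ge\omega n/4$ for all $l\in S\cap G_2$, except with probability $Le^{-\omega^2n/32}\le Ce^{-cn}$. This gives $\beta_l\ge\beta$ for these sources. $\blacksquare$

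### B Main proofs

#### Proof of Theorem 1

All contrasts equal one. Changing $k$ labels of a network changes its law by at most $Ck\lambda$ in KL divergence for a source, and by at most $Ck\lambda_0$ for the target. The risk under any mixture of members of $\mathcal F$ is at most the worst-case risk.

We use the following prior twice. Fix $T$ with $|T|=k\le n/3$. Let $x_0$ equal a uniform $v\in\{\pm1\}^T$ on $T$, and equal $1$ elsewhere. Orient any estimator so that at least half of its entries outside $T$ are $1$. Then $d_H(-\hat x,x_0)\ge k$, so
$$n\operatorname{err}(\hat x,x_0)\ge d_H(\hat x_T,v).\tag{4}$$

**Part (a).** Take $k=\lfloor n/3\rfloor$ and $x_l=x_0$ for all $l$. By (C4), each $v_i$ is misclassified with probability at least $\frac14e^{-C(\Lambda+\lambda_0)}$, even when the other labels are revealed. Now apply (4).

**Part (b), second term.** Take $x,x'$ that differ at $k=\lceil n/(4+4n\lambda_0)\rceil$ nodes. Give labels $x$ to $\lfloor L/2\rfloor$ sources and $x'$ to the rest. Both $x_0=x$ and $x_0=x'$ define members of $\mathcal F$. Their divergence is at most $Ck\lambda_0\le C$. By (C4), $\mathcal R\ge ck/n\ge c/(1+n\lambda_0)$.

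**Part (b), first term.** Use the prior above with $k=\lfloor c_1n/(1+\Gamma)\rfloor$, where $c_1$ is a small constant. If $k$ is below a constant $k_0$, then $1/(1+\Gamma)\le C/n\le C/(1+n\lambda_0)$, and we are done. So assume $k\ge k_0$.

Draw independent uniform signs $s_l$. Give source $l$ the labels $s_lv$ on $T$ and $1$ elsewhere. Write $\mathbf Y=(Y_1,\dots,Y_L)$. In Lemma 1 with $w=0$, the law $Q$ does not depend on $v$. Hence
$$I(v;\mathbf Y)\le Ck^2\Gamma/n\le Cc_1k.$$

The event $E=\{\sum_ls_l\ge0\}$ has probability at least $1/2$ and is independent of $(v,Y_0)$. Conditionally on $E$, the model is a mixture of members of $\mathcal F$. Let a subscript $E$ denote this conditional law. Then
$$I_E(v;\mathbf Y)\le2I(v;\mathbf Y\mid 1_E)\le2Cc_1k+2\log2.$$

Binary entropy satisfies $h(p)\ge\min\{p,1-p\}$. So (C4) gives
$$H(v\mid Y_0)\ge\sum_{i\in T}H(v_i\mid v_{-i},Y_0)\ge c_2k,$$
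where $c_2$ does not depend on $c_1$. The target and the sources are independent given $v$, also conditionally on $E$. For small $c_1$ and large $k_0$, we obtain
$$H_E(v\mid Y_0,\mathbf Y)\ge H(v\mid Y_0)-I_E(v;\mathbf Y)\ge c_2k/2.$$
Let $\bar p$ be the average error probability of $\hat x$ on $T$, given $E$. The left side is at most $kh(\bar p)$, so $\bar p\ge c$. By (4), $\mathcal R\ge ck/n\ge c/(1+\Gamma)$.

**Part (c).** Let $k=\lceil c_1n\psi(\Gamma)\rceil$ with $c_1$ small. Since $\Gamma=O(n)$, we have $n\psi(\Gamma)\to\infty$, and so $k\le2c_1n\psi(\Gamma)$. Draw $T$ uniformly from the family $\mathcal T$ in (C5), and set $x_0=\mathbf 1-2\cdot\mathbf 1_T$.

Put $p=m/L$. Independently for each source, draw
$$s_l=-2\omega\ \text{ with probability }p,\qquad s_l=\frac{2\omega p}{1-p}\ \text{ otherwise},$$
and then draw independent labels with mean vector $\omega\mathbf 1+s_l\mathbf 1_T$. This is possible because $p\le\mu/(1-\mu)$ is equivalent to $\omega(1+p)/(1-p)\le1$.

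A source with $s_l=-2\omega$ has mean vector $\omega x_0$, so it is informative with $\mu_l=\mu$. By (C5), there are at least $m$ such sources with probability at least $1/2$. On this event the model is a mixture of members of $\mathcal F$.

Compare the data with the law in which the target has labels $\mathbf 1$ and all source labels are independent with mean $\omega$. Since $\mathbb Es_l=0$, Lemma 1 gives
$$I(T;Y_0,\mathbf Y)\le C(k^2\Gamma/n+k\lambda_0)\le Ck\{c_1\log(e+\Gamma)+1\}.$$
On the other hand, $\psi(u)\le e/\sqrt{e+u}$ gives
$$\log|\mathcal T|\ge0.2\,k\Big\{\log\frac1{2ec_1}+\frac12\log(e+\Gamma)\Big\}.$$
For small $c_1$, Fano's inequality shows that any guess of $T$ fails with probability at least $3/4$. An estimate with error below $k/(4n)$ identifies $T$. So with probability at least $1/4$, there are $m$ informative sources and the error is at least $k/(4n)$. Thus $\mathcal R\ge k/(16n)$. $\blacksquare$

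#### Proof of Theorem 2

Let
$$\delta=C_1\{e^{-c_1\Lambda}+\psi(\Gamma)+\psi(n\lambda_0)\},\qquad k=\lceil n\delta\rceil,$$
with $c_1$ small and $C_1$ large. We may assume $\delta<1/2$. Then $\Lambda$, $n\lambda_0$ and $k$ are large, and
$$\log(2en/k)\le\min\{c_1\Lambda,\ \log(1+\Gamma),\ \log(1+n\lambda_0)\}.\tag{5}$$

Take the matrix supplied by Lemma 5. It has $\Gamma'k/n\ge C_1\log(e+\Gamma)/4$. By (5), Lemma 2(i) applies with $t=\gamma^2/4$, conditionally on the variables that determine $\mathcal G$.

Given a split with $|S\cap G_2|\ge\alpha L/4$, each node has $x_{0i}\bar x_i<\omega/2$ with probability at most $e^{-cL}\le e^{-c\Lambda/\kappa}\le\delta^2$. By Markov's inequality, more than $\gamma k/2$ nodes do so with probability at most $C\delta$. Also $\mathbb P(\mathcal G^c)\le C\delta$, since $\delta\ge c/n$.

By Lemma 4, with probability at least $1-C\delta$, the list $\mathcal L$ contains some $x^*$ with $d_H(x^*,x_0)\le4k$. The list is independent of $Y_0$. Since $|\mathcal K|\le C$, (5) gives $\log|\mathcal L|\le C\log(e+n\lambda_0)$.

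Condition on such a list. Let $D(x)$ count the pairs $i<j$ with $x_ix_j\ne x_{0i}x_{0j}$. Then
$$\tfrac12n^2\operatorname{err}(x,x_0)\le D(x)\le n^2\operatorname{err}(x,x_0).$$
If $\operatorname{err}(x,x_0)\ge u\ge16k/n$, it follows that $D(x)\ge2D(x^*)$. The quantity $\frac14(x^\top Y_0x-x^{*\top}Y_0x^*)$ is a sum of at most $D(x)+D(x^*)$ independent signs, and its mean is $-\theta_0b_0\{D(x)-D(x^*)\}$. By (C1), it is nonnegative with probability at most
$$\exp(-\theta_0^2b^2D(x)/12)\le\exp(-b^2n\lambda_0u/24).$$
A union bound over $\mathcal L$ and integration over $u$ bound the conditional risk by
$$\frac{16k}n+\frac{24(1+\log|\mathcal L|)}{b^2n\lambda_0}\le C\delta.\qquad\blacksquare$$

#### Proof of Theorem 3

Let $\eta=C_1\{\Lambda^{-1}+\Gamma^{-1/2}+(n\lambda_0)^{-1/2}\}$ with $C_1$ large. We may assume $\eta<1$. Note that $1/L\le C\eta$ and $1/n\le C\eta$.

By Lemmas 5, 2(ii) and 3, there is an event $\mathcal G'$ of probability at least $1-C\eta$ such that
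$$\mathbb E\big[\|(I-\Pi)x_0\|^2\,1_{\mathcal G'}\big]\le Cn(\eta+1/L)\le Cn\eta.$$
The projection $\Pi$ has rank at most $C/\eta$ and is independent of $Y_0$. By (C1) and (C2), $\mathbb E\|\Pi(Y_0-\mathbb EY_0)\Pi\|^2\le C/\eta$. Since $\mathbb EY_0=\theta_0b_0(x_0x_0^\top-I)$,
$$\Delta:=\Big\|\frac{\Pi Y_0\Pi}{n\theta_0b_0}-\frac{x_0x_0^\top}n\Big\|\le\frac{2\|(I-\Pi)x_0\|}{\sqrt n}+\frac1n+\frac{\|\Pi(Y_0-\mathbb EY_0)\Pi\|}{b\sqrt{n\lambda_0}}.$$
Therefore $\mathbb E[\Delta^21_{\mathcal G'}]\le C\{\eta+1/(\eta n\lambda_0)\}\le C\eta$.

By (C6), the leading unit eigenvector is within $\sqrt8\,\Delta$ of one of $\pm x_0/\sqrt n$. Each sign error contributes at least $1/n$ to the squared distance, so $\operatorname{err}\le8\Delta^2$. Taking expectations finishes the proof. $\blacksquare$

#### Proof of Theorem 4

Suppose a polynomial-time estimator has worst-case risk at most $n^{-3\zeta}\Lambda^{-1/2}$. It suffices to derive a contradiction for each $\zeta<a/4$. Put $\delta=n^{-2\zeta}\Lambda^{-1/2}$. We treat case (b), and give the one change needed for case (a) at the end.

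**Step 1: the clique instance.** Let
$$K_1=\lceil n^{1/2-\zeta}\rceil,\quad M_1=\lceil n/K_1\rceil,\qquad K_2=\lceil L^{1/2}n^{-\zeta}\rceil,\quad M_2=\lceil L/K_2\rceil.$$
Use a first family of $K_1$ blocks of size $M_1$, one extra block of size $M_1$, and a second family of $K_2$ blocks of size $M_2$. The reciprocal block sizes sum to $O(n^{-2\zeta})$, and $n\le N\le Cn^\kappa$. So Assumption 2 applies.

We run the reduction once for each vertex of the extra block. Until Step 5, consider the planted case and the run that uses the clique vertex of that block.

Let $y,y'$ be the indicator vectors of the clique in the two families. Let $\Theta$ list the products $y_uy_{u'}$ for $u\le u'$, together with the entries of $y'y^\top$. For each coordinate of $\Theta$, the graph supplies an independent bit that equals one if the coordinate is one, and is fair otherwise. For the diagonal coordinate $y_u^2=y_u$, we use the edge from $u$ to the chosen extra vertex.

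Let $\varsigma=1/\log n$, and let $\varphi_w$ be the $N(w,1)$ density. Map each bit $1$ to a draw from $\varphi_\varsigma$. Map each bit $0$ to a draw from the density proportional to $(2\varphi_0-\varphi_\varsigma)_+$. The negative part of $2\varphi_0-\varphi_\varsigma$ lies beyond $(\log2)/\varsigma$, so its mass is at most $e^{-c\log^2n}$. Up to total variation $o(1)$, we obtain $Z\sim N(\varsigma\Theta,I)$.

For any linear map $\mathcal M$ with $\|\mathcal M\|\le\varsigma$, we can now sample from $N(\mathcal M\Theta,I)$. To do so, add independent $N(0,I-\varsigma^{-2}\mathcal M\mathcal M^\top)$ noise to $\varsigma^{-1}\mathcal MZ$.

**Step 2: designs.** Assign the $n$ nodes evenly to the blocks of the first family. Let $F$ have a row for each node and a column for each vertex of that family. Within a node's block, its entries are independent $\mathrm{Bernoulli}(\delta)-\delta$ variables. All other entries are zero.

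Pair up the sources. If $L$ is odd, give the remaining source contrast zero and ignore it. Assign the pairs evenly to the blocks of the second family. Let $F'$ have a row for each source and a column for each vertex of that family. The first row of a pair has independent uniform signs within its block and zeros elsewhere. The second row is its negative.

We have $\delta M_1\asymp n^{1/2-\zeta}\Lambda^{-1/2}\gtrsim n^{a/4}$. By (C3), with probability $1-o(1)$,
$$\|F\|^2\le C\delta M_1\log n,\qquad\|F'\|^2\le CM_2\log n.$$
By Chernoff's bound, also with probability $1-o(1)$, any two columns of $F$ from the same block differ in at least $\delta M_1/2$ rows.

Define $v=Fy$, $t=v+\delta\mathbf 1\in\{0,1\}^n$ and $s=F'y'$. Each pair of sources has one $s_l=1$ and one $s_l=-1$. Put
$$x_0=\mathbf 1-2t=(1-2\delta)\mathbf 1-2v,\qquad h_l=(1-2\delta)\mathbf 1+2s_lv.$$
If $s_l=-1$, then $h_l=x_0$. If $s_l=1$, then $h_l\in[0,3]^n$.

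**Step 3: Gaussian networks.** Let $\Phi$ be the standard normal distribution function. Define $\tau,\tau_0$ by $2\Phi(9\tau)-1=\theta$ and $2\Phi(\tau_0)-1=\theta_0$, so that $\tau\asymp\theta$ and $\tau_0\asymp\theta_0$.

We generate matrices $W_0,\dots,W_L$ with independent unit-variance Gaussian entries above the diagonal. Their means are $\tau_0x_0x_0^\top$ for the target and, for the sources,
$$\tau h_lh_l^\top=\tau\big\{(1-2\delta)^2\mathbf 1\mathbf 1^\top+2(1-2\delta)s_l(\mathbf 1v^\top+v\mathbf 1^\top)+4vv^\top\big\}.\tag{6}$$
These means are a known affine function of $\Theta$, because
$$vv^\top=F(yy^\top)F^\top,\qquad sv^\top=F'(y'y^\top)F^\top,\qquad v=F\operatorname{diag}(yy^\top).$$
The linear part $\mathcal M$ of this function satisfies
$$\|\mathcal M\|^2\lesssim\frac\Lambda n\|F\|^4+\lambda\|F\|^2\|F'\|^2+\lambda_0\|F\|^2\lesssim\big(n^{-2\zeta}+\sqrt{n\lambda}+n^{-\zeta}\big)\log^2n.$$
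Since $n\lambda=n\Lambda/L=o(1/\Lambda)$, this is $o(\varsigma^2)$. So Step 1 produces the $W_l$.

**Step 4: the output is close to a mixture over $\mathcal F$.** Condition on $t$ and $s$. For a source with $s_l=1$, consider the following alternative law. Draw independent labels $x_l$ with mean vector $h_l/3$, and then a Gaussian matrix with mean $9\tau x_lx_l^\top$. Off the diagonal, its average mean is $\tau h_lh_l^\top$.

Let $x,x'$ be independent copies of $x_l$, and put $D_{ij}(x)=x_ix_j-\mathbb Ex_ix_j$. The KL divergence of the alternative law from the law of $W_l$ is at most
$$\log(1+\chi^2)=\log\mathbb E\exp\Big(81\tau^2\sum_{i<j}D_{ij}(x)D_{ij}(x')\Big)\le C\tau^4n^3\le Cn\lambda^2.$$
Here we used (C1): the exponent is centered, and each of its $2n$ independent variables changes it by at most $C\tau^2n$. The total over the sources is $CLn\lambda^2=Cn\Lambda^2/L=o(1)$. By Pinsker's inequality, we may use the alternative laws.

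Set $Y_l=\operatorname{sign}(W_l)$ off the diagonal. These matrices follow (1). The target and the sources with $s_l=1$ have contrast one. The $\lfloor L/2\rfloor\ge m$ sources with $s_l=-1$ have labels exactly $x_0$. Their contrast is $(2\Phi(\tau)-1)/\theta$, which lies in $[1/9,1]$ by concavity of $\Phi$ on $[0,\infty)$. So the law is a mixture of members of $\mathcal F$ with $\mu=0$.

**Step 5: detecting the clique.** Run the estimator. Its expected error is at most $n^{-\zeta}\delta$. With probability $1-o(1)$, one of the two vectors $\hat t=(\mathbf 1\pm\hat x)/2$ therefore differs from $t$ in $o(\delta n)$ entries.

In each block of the first family, select the vertex whose column of $F$, increased by $\delta$, is closest to $\hat t$ on that block's nodes. A wrong selection requires at least $\delta M_1/4$ errors in the block. So all but $o(K_1)$ of the selected vertices belong to the clique.

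Declare a planted clique if, in some run and for one of the two signs, the $K_1$ selected vertices span edge density at least $3/4$. In the planted case this happens with probability $1-o(1)$. In $G(N,1/2)$, such a vertex set exists with probability at most $N^{K_1}e^{-cK_1^2}=o(1)$. This contradicts Assumption 2 and proves (b).

**Case (a).** Omit the second family, so that all blocks have equal size. Omit also the term containing $s_l$ in (6), which removes $F'$ from Step 3.

For the analysis only, draw independent uniform signs $(s_l,-s_l)$ for the pairs. For each pair, the law with the full mean (6) is the generated Gaussian law shifted by $\pm w$ with equal probabilities, for a vector $w$ with $\|w\|^2\le C\lambda\|v\|^2$. Its KL divergence from the generated law is at most $\log\cosh\|w\|^2\le\|w\|^4/2$. With probability $1-o(1)$ we have $\|v\|^2\le3\delta n$, and the total divergence is then at most
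$$CL\lambda^2\delta^2n^2=Cn^{2-4\zeta}\Lambda/L=o(1).$$
Finally, $L\gtrsim n^2\Lambda$ implies $L/(n\Lambda^2)\to\infty$. So Steps 4 and 5 apply unchanged. $\blacksquare$

### C Auxiliary lemmas

A variable $X$ has variance proxy $\sigma^2$ if $\log\mathbb Ee^{t(X-\mathbb EX)}\le t^2\sigma^2/2$ for all real $t$.

**(C1)** Let $f$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $f$ has variance proxy $\sum_ic_i^2/4$ (Massart, 2007).

**(C2)** Let $(X_l,X_l')$, $l\le N$, be independent pairs of centered variables with variance proxy $\sigma^2$. The average of $X_lX_l'$ deviates from its mean by more than $t$ with probability at most $2\exp(-cN\min\{t^2/\sigma^4,t/\sigma^2\})$. The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. The spectral norm of a matrix is at most twice the maximum of its bilinear form over such nets (Vershynin, 2018).

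**(C3)** Suppose a matrix has at most $N$ rows and columns, and independent centered entries bounded by one. Suppose the variances sum to at most $\sigma^2$ in each row and column. Then its norm is at most $C(\sigma\sqrt{\log N}+\log N)$ with probability at least $1-1/N$. This is the matrix Bernstein inequality (Vershynin, 2018).

**(C4)** The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. If $T$ is uniform on $\mathcal T$, any guess of $T$ from $Y$ fails with probability at least $1-(I(T;Y)+\log2)/\log|\mathcal T|$ (Tsybakov, 2009).

**(C5)** For $1\le k\le n/4$, there is a family $\mathcal T$ of $k$-subsets of $[n]$ with pairwise symmetric differences above $k/2$ and $\log|\mathcal T|\ge0.2\,k\log(n/k)$ (Massart, 2007, Lemma 4.10). A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980).

**(C6)** Let $u$ be a unit vector and $\hat u$ a leading unit eigenvector of a symmetric matrix $M$. Then $\min_\pm\|\hat u\pm u\|\le\sqrt8\,\|M-uu^\top\|$ (Yu, Wang and Samworth, 2015).
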